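# Optimal convergence order of modified Levenberg-Marquardt methods at every rank under a Hölderian local error bound of order γ > 1/(1+v)

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the best local convergence order that can be reached with one Jacobian and $m\ge2$ function values per iteration, evaluated in a fixed order. The Jacobian is assumed Hölder continuous of order $v$, and the system is assumed to satisfy a Hölderian local error bound of order $\gamma>1/(1+v)$. The answer is the largest eigenvalue $p(m,r,v)$ of an explicit $2\times2$ matrix, where $r\ge1$ is the rank of the Jacobian at the solution. It is independent of $\gamma$ and of the dimension, and it always exceeds $1+mv$. A globally safeguarded modified Levenberg-Marquardt (MLM) algorithm attains this R-order, given $v$ but not $\gamma$ or $r$. Conversely, there is one probability distribution on admissible problems under which no such method, deterministic or randomized, has a higher order with positive probability. The case $m=2$ improves the order obtained by Zheng, Chen and Tang, which is at most $\gamma(1+2v)$.

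**Keywords:** nonlinear equations, Levenberg-Marquardt method, Hölderian local error bound, optimal order, randomized methods

**MSC 2020:** 65K05, 65H10, 90C30

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$. We study the system

$$F(x)=0, \tag{1.1}$$

whose solution set $X^*$ is assumed nonempty. Its solutions may be singular and nonisolated. Norms are Euclidean, and $e(x)=\operatorname{dist}(x,X^*)$.

With $F_k=F(x_k)$ and $J_k=J(x_k)$, the Levenberg-Marquardt (LM) step [1,2] is

$$d_k=-H_kF_k,\qquad H_k=(J_k^TJ_k+\lambda_kI)^{-1}J_k^T. \tag{1.2}$$

For a Lipschitz Jacobian and suitable $\lambda_k$, it gives quadratic convergence under the local error bound $c\,e(x)\le\|F(x)\|$ [3,4]. Fan's MLM method [5,6] adds a second step with the same matrix,

$$d_k'=-H_kF(x_k+d_k), \tag{1.3}$$

and converges cubically. With $m$ function values per Jacobian the order becomes $m+1$ [7,8], as in Shamanskii's method [9].

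**Definition 1.1.** $F$ has a Hölderian local error bound of order $\gamma\in(0,1]$ at $x^*\in X^*$ if, for some $c>0$, the inequality $c\,e(x)\le\|F(x)\|^\gamma$ holds for all $x$ near $x^*$.

One-step LM methods were studied under this condition in [10–12]. Zheng, Chen and Tang [13, Theorem 3.6] treated the MLM method with $\lambda_k=\mu_k\|F_k\|^\alpha$ and a $v$-Hölder Jacobian. For iterates that converge to a solution, and for $\gamma>1/(1+v)$ and $1/\gamma-1<\alpha\le2\gamma v$, they obtained the order

$$\vartheta=\gamma\min\{1+2\alpha,\ 1+2v,\ 1+\alpha+v,\ v+\gamma+\gamma\alpha,\ v+\gamma+\gamma v\}. \tag{1.4}$$

In this article, we find the best order that their assumptions on $F$ allow, for every $m\ge2$ and every rank $r\ge1$ of $J(x^*)$. It is the number $p(m,r,v)$ defined in Section 2. Theorem 3.5 shows that an MLM algorithm attains it as an R-order, meaning that the error is $O(\kappa^{p^k})$ for some $\kappa<1$. Theorem 4.1 shows that no method with a fixed pattern of one Jacobian and $m$ function values per iteration does better. This bound allows unlimited memory and randomization, and it holds for almost every problem in a fixed random family. For $v=1$, the values are as follows.

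| | $r=1$ | $r=2$ | $r=3$ | $r\ge4$ | order in [5,7,8] |
|---|---|---|---|---|---|
| $m=2$ | 3.56 | 3.41 | 3.41 | 3.41 | 3 |
| $m=3$ | 5.65 | 4.83 | 4.56 | 4.56 | 4 |
| $m=4$ | 9.22 | 7 | 6 | 5.65 | 5 |

As a by-product, we raise the order (1.4) of the unchanged algorithm of [13] to $1+2\min\{\alpha,v\}$, for all $0<\alpha\le2v$.

Several ingredients have a history. King [14] and Werner [15] evaluate the derivative at a point predicted with the previous derivative, and reach order $1+\sqrt2$ for smoother, nonsingular problems. Multipoint secant steps and the need to keep their points in general position are classical [16–18]. Truncation to the leading singular vectors is used for nonisolated solutions in [19]. Upper bounds on the order of iterations go back to [17,20,21]; see [22] for recent work on systems. Gaussian measures were used for scalar zero finding in [23].

Section 2 defines $p(m,r,v)$ and the algorithm, and proves global convergence. Section 3 establishes the convergence rate, and Section 4 proves its optimality. Section 5 concludes.

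## 2 A globally convergent MLM algorithm

We first define the exponents used by the algorithm. Fix integers $m\ge2$, $r\ge1$ and a number $v\in(0,1]$. For $(P,D)\in\mathbb R^2$, put

$$L_j=D\quad(j\le0),\qquad L_1=(1+v)P,\qquad L_{j+1}=L_j+vL_{j-r}\quad(j\ge1). \tag{2.1}$$

Let $M$ be the matrix of the linear map $(P,D)\mapsto(L_m,L_{m+1})$. Its four entries are positive. Let $p=p(m,r,v)$ be its largest eigenvalue, with eigenvector $(1,\delta)$, and let $\ell_j$ be the sequence (2.1) for $(P,D)=(1,\delta)$. Thus

$$\ell_j=\delta\quad(j\le0),\qquad \ell_1=1+v,\qquad \ell_m=p,\qquad \ell_{m+1}=p\delta. \tag{2.2}$$

**Lemma 2.1.** *We have $1<\delta\le1+v$ and $p>1+mv$. The sequence $\ell_j$ is nondecreasing, and $p(m,r,v)$ is nonincreasing in $r$.*

**Proof.** If $0<P\le D\le(1+v)P$, then $L_j$ is nondecreasing, so $L_m<L_{m+1}\le(1+v)L_m$. Hence $M$ preserves this cone. The direction of $M^k(1,1)^T$ tends to that of $(1,\delta)^T$, so the eigenvector lies in the cone. It follows that $\ell_j$ is nondecreasing, that $\delta=\ell_{m+1}/\ell_m>1$, and that $p\ge1+v+(m-1)v\delta>1+mv$.

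Now replace $r$ by $r'<r$ in (2.1), keeping $(P,D)=(1,\delta)$. Induction shows that the new sequence is at least $\ell_j$. The new matrix therefore satisfies $M'(1,\delta)^T\ge p(1,\delta)^T$ componentwise, and its largest eigenvalue is at least $p$. □

The algorithm consists of *runs*, each started at a *base point* $w$. Within a run, the Jacobian is evaluated at a predicted point $z$, at which no function value is needed. When $m>r$, later steps of an iteration replace the Jacobian by a secant matrix. Below, $S^+$ is the pseudo-inverse of $S$, and $[i]\in\{1,\dots,r\}$ is congruent to $i$ modulo $r$.

**Algorithm 2.2.** Given $w\in\mathbb R^n$, $m\ge2$ and $v\in(0,1]$.

*Step 1.* If $J(w)^TF(w)=0$, stop. Let $r$ be the number of singular values of $J(w)$ that exceed $\|F(w)\|^{v/2}$, and let $V=(V_1,\dots,V_r)$ contain the corresponding orthonormal right singular vectors. If $r=0$ or $\|F(w)\|>1/16$, go to Step 4. Otherwise compute $p$ and $\ell_j$, and set $\kappa=\theta=\|F(w)\|^{1/4}$ and $x=z=w$.

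*Step 2.* Set $h_j=\kappa\theta^{\ell_j}$, $\lambda=h_m$ and $y_0=x$. For $j=0,\dots,m$, do the following.

- If $j\le r$, let $B_j=J(z)V$. If $j>r$, let $B_j=Y_jS_j^+$, where $Y_j$ and $S_j$ have the respective columns
$$\frac{F(y_i)-F(y_{i+1})}{h_i},\qquad \frac{V^T(y_i-y_{i+1})}{h_i},\qquad i=j-r,\dots,j-1.$$
- Take the LM step
$$\hat y_{j+1}=y_j-V(B_j^TB_j+\lambda I)^{-1}B_j^TF(y_j). \tag{2.3}$$
- If $r<m$ and $j+1<m$, set $y_{j+1}=\hat y_{j+1}+h_{j+1}V_{[j+1]}$. Otherwise set $y_{j+1}=\hat y_{j+1}$.

*Step 3.* If

$$\|F(y_m)\|\le h_m,\qquad \max_{j=m,m+1}\|y_j-x\|\le2\kappa\theta,\qquad \sigma_{\min}(J(z)V)\ge\tfrac12\|F(w)\|^{v/2}, \tag{2.4}$$

accept $y_m$, replace $(x,z,\theta)$ by $(y_m,y_{m+1},\theta^p)$, and go to Step 2.

*Step 4.* Let $g=J(w)^TF(w)$ and $d=-(J(w)^TJ(w)+\|F(w)\|I)^{-1}g$. Let $t$ be the largest of $1,\frac12,\frac14,\dots$ such that

$$\|F(w+td)\|^2\le\|F(w)\|^2+t\,g^Td. \tag{2.5}$$

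Replace $w$ by a point of least residual among $w+td$ and the points accepted in this run. Go to Step 1.

An iteration (Steps 2 and 3) evaluates $J(z)$ and $F(y_1),\dots,F(y_m)$, and nothing else. If $m\le r$, all its steps share one factorization. For $m=2$, $V=I$, $n\ge2$ and $z=x$, the point $y_2$ is the trial point of the MLM method (1.2)–(1.3).

Denote the iterates of a run by $x_0=w,x_1,\dots$. Then $\theta_k=\kappa^{p^k}$ with $\kappa\le1/2$, so $\theta_{k+i}\le2^{1-p^i}\theta_k$. By (2.4), for $k\ge1$ and $i\ge k\ge0$ respectively,

$$\|F(x_k)\|\le\kappa^{1+p^k},\qquad \|x_i-x_k\|\le C\kappa^{1+p^k}, \tag{2.6}$$

where $C$ depends only on $m$ and $v$.

**Assumption 2.3.** $J$ is bounded and Hölder continuous of order $v$ on $\mathbb R^n$.

**Theorem 2.4.** *Under Assumption 2.3, one of the following holds: Algorithm 2.2 stops with $J(w)^TF(w)=0$; some run is infinite and converges to a solution; or the base points satisfy $\|J(w)^TF(w)\|\to0$.*

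**Proof.** An infinite run converges to a solution by (2.6). Suppose that there are infinitely many base points. Their residuals decrease. If the residuals tend to zero, the claim follows because $J$ is bounded.

Otherwise they stay between two positive constants. Then $d$ is bounded, $-g^Td\ge c_0\|g\|^2$, and

$$\|F(w+td)\|^2\le\|F(w)\|^2+2t\,g^Td+Ct^{1+v}\qquad(0\le t\le1),$$

with $c_0,C>0$ independent of the base point. Whenever $\|g\|\ge\varepsilon$, condition (2.5) therefore holds for all $t$ below a positive number depending only on $\varepsilon$. In that case $\|F(w)\|^2$ decreases by a fixed amount, which can happen only finitely often. □

## 3 Convergence rate of Algorithm 2.2

The local assumptions on $F$ are those of [13, Theorem 3.6].

**Assumption 3.1.** $F$ has a Hölderian local error bound of order $\gamma$ at $x^*\in X^*$, the Jacobian is Hölder continuous of order $v$ near $x^*$, and $\gamma(1+v)>1$.

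In this section $r=\operatorname{rank}J(x^*)$, and the columns of $U$ are an orthonormal basis of the range of $J(x^*)$. The constants $C$ and those in $O(\cdot)$ may depend on $F$, $x^*$ and the fixed algorithmic parameters. They do not depend on the points considered.

### 3.1 Properties of the solution set

For $\gamma=1$, the next lemma is essentially due to Behling and Iusem [24]. For isolated solutions, it corresponds to [10, Proposition 1].

**Lemma 3.2.** *Under Assumption 3.1, the equations $F(x)=0$ and $U^TF(x)=0$ have the same solutions near $x^*$.*

**Proof.** We may assume $r<n$. By the implicit function theorem, $\{U^TF=0\}$ is locally a graph $\Psi(u)=x^*+u+\zeta(u)$ over $N=\ker J(x^*)$. Here $\zeta(u)\in N^\perp$, $\zeta(0)=0$, and $\Psi'$ is $v$-Hölder. The map $g=F\circ\Psi$, defined on a small closed ball in $N$, has a $v$-Hölder derivative and satisfies $g(0)=0$ and $g'(0)=0$. We must show that $g$ vanishes near $0$.

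Let $\Delta(u)$ be the distance from $u$ to the zero set of $g$. For small $u$, a solution nearest to $\Psi(u)$ lies on the graph. Projecting onto $N$ gives

$$\Delta(u)\le e(\Psi(u))\le C\|g(u)\|^\gamma. \tag{3.1}$$

Suppose that $\Delta\le h$ on $\{\|u\|\le R\}$, with $R$ small, and let $\|u\|\le R-3h$. Put $A=g'(u)$ and choose a unit vector $a$ with $\|Aa\|=\|A\|$. There are zeros $u_0,u_1$ of $g$ within distance $h$ of $u$ and $u+3ha$, respectively. Then

$$h\|A\|\le\|A(u_1-u_0)\|=\|g(u_1)-g(u_0)-A(u_1-u_0)\|\le Ch^{1+v}.$$

Hence $\|g(u)\|=\|g(u)-g(u_0)\|\le Ch^{1+v}$. By (3.1), $\Delta(u)\le Ch^{\gamma(1+v)}\le h/2$ when $h$ is small.

Since $g(u)=O(\|u\|^{1+v})$, inequality (3.1) gives $\Delta\le R/12$ on $\{\|u\|\le R\}$ for small $R$. Apply the preceding paragraph successively with $h=R/12,R/24,\dots$. The radius shrinks by $R/2$ in total, so $\Delta=0$ on $\{\|u\|\le R/2\}$. □

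If $r=0$, the lemma says that $F$ vanishes near $x^*$. We therefore assume $r\ge1$, and write $2\sigma$ for the least positive singular value of $J(x^*)$.

**Lemma 3.3.** *Under Assumption 3.1, the following hold for all $w\notin X^*$ near $x^*$.*

(a) *Exactly $r$ singular values of $J(w)$ exceed $\|F(w)\|^{v/2}$. If $V$ contains the corresponding right singular vectors, there is a solution $\xi\in w+\operatorname{range}V$ with $\|\xi-w\|\le C\|F(w)\|$ and $\sigma_{\min}(J(\xi)V)\ge\sigma$.*

(b) *$e(w)\le C\|F(w)\|$ and $\|F(w)\|\le C\|J(w)^TF(w)\|$.*

(c) *If $\bar w$ is a solution nearest to $w$, then $w-\bar w=J(\bar w)^Ta$ for some $a$ with $\|a\|\le e(w)/\sigma$.*

**Proof.** Let $V$ contain the $r$ leading right singular vectors of $J(w)$. As $w\to x^*$, we have $\sigma_{\min}(J(w)V)\to2\sigma$ and $(I-UU^T)J(w)\to0$. So $K=U^TJ(w)V$ satisfies $\|K^{-1}\|\le1/\sigma$ for $w$ near $x^*$.

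The map $s\mapsto s-K^{-1}U^TF(w+Vs)$ has Lipschitz constant at most $1/2$ on a ball of fixed small radius. Hence it has a fixed point with $\|s\|\le2\|F(w)\|/\sigma$. By Lemma 3.2, $\xi=w+Vs$ is a solution. Continuity gives $\sigma_{\min}(J(\xi)V)\ge\sigma$.

By Lemma 3.2, $X^*$ is near $x^*$ a $C^1$ manifold with tangent spaces $\ker U^TJ(\bar x)$. Since $F$ vanishes on it, these spaces equal $\ker J(\bar x)$. Thus $J$ has rank $r$ at all nearby solutions. The $n-r$ smallest singular values of $J(w)$ are therefore at most $\|J(w)-J(\xi)\|\le C\|F(w)\|^v$. This proves (a) and the first part of (b).

Since $F(w)=J(w)(w-\xi)+O(\|F(w)\|^{1+v})$, we have $\langle J(w)^TF(w),w-\xi\rangle\ge\frac12\|F(w)\|^2$. This gives the second part of (b). Finally, $w-\bar w$ is orthogonal to the tangent space $\ker J(\bar w)$, and the positive singular values of $J(\bar w)$ are at least $\sigma$. This gives (c). □

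### 3.2 Convergence rate of Algorithm 2.2

**Lemma 3.4.** *Let Assumption 3.1 hold, let $w\notin X^*$ be sufficiently close to $x^*$, and let $\xi$ be as in Lemma 3.3. Suppose that an iteration of the run based at $w$ starts with*

$$\|x-\xi\|\le\kappa\theta,\qquad \|z-\xi\|\le\kappa\theta^\delta. \tag{3.2}$$

*Then (2.4) holds, and the updated triple $(x,z,\theta)$ again satisfies (3.2).*

**Proof.** All points of the run lie in $\xi+\operatorname{range}V$. Put $\bar B=J(\xi)V$. Let $y=\xi+Vs$ with $s$ small, and let $\|B-\bar B\|\le\beta\le\sigma/2$. Then $F(y)=Bs+R$ with $\|R\|\le(\beta+C\|s\|^v)\|s\|$. Therefore

$$\|s-(B^TB+\lambda I)^{-1}B^TF(y)\|=\|(B^TB+\lambda I)^{-1}(\lambda s-B^TR)\|\le C(\lambda+\beta+\|s\|^v)\|s\|. \tag{3.3}$$

We prove by induction that

$$\|\hat y_j-\xi\|\le C_1\kappa^vh_j\qquad(1\le j\le m+1), \tag{3.4}$$

where $C_1$ is independent of $w$ and of the iteration. For small $\kappa$, (3.4) implies $\|y_j-\xi\|\le2h_j$.

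For the first step, (3.2) bounds $\lambda$, $\|B_0-\bar B\|$ and $\|x-\xi\|^v$ by $C(\kappa\theta)^v$. So (3.3) gives $\|\hat y_1-\xi\|\le C(\kappa\theta)^{1+v}=C\kappa^vh_1$.

Let $1\le j\le m$, and assume (3.4) up to $j$. We claim that

$$\|B_j-\bar B\|\le Ch_{j-r}^v. \tag{3.5}$$

For $j\le r$ this follows from (3.2), because $h_{j-r}=\kappa\theta^\delta$. For $j>r$ and $j-r\le i\le j-1$, we have

$$y_i-y_{i+1}=h_iV_{[i]}+(\hat y_i-\xi)-(y_{i+1}-\xi),\qquad h_{i+1}\le\theta^vh_i\le\kappa^vh_i.$$

Thus $S_j$ differs from a permutation matrix by $O((C_1+2)\kappa^v)$. For small $\kappa$ it is invertible, with $\|S_j^{-1}\|\le2$. Both $y_i$ and $y_{i+1}$ lie within $2h_i$ of $\xi$, so the corresponding column of $Y_j-\bar BS_j$ is $O(h_i^v)$. Since $h_i\le h_{j-r}$, this proves (3.5).

We have $\lambda\le h_j\le h_{j-r}<1$. Hence (3.3), (3.5) and (2.1) yield

$$\|\hat y_{j+1}-\xi\|\le Ch_jh_{j-r}^v=C\kappa^vh_{j+1}.$$

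This constant does not involve $C_1$, so the induction closes.

The points $y_m$ and $y_{m+1}$ are not perturbed. For small $\kappa$, (3.4) and (2.2) therefore give

$$\|y_m-\xi\|\le h_m=\kappa\theta^p,\qquad \|y_{m+1}-\xi\|\le h_{m+1}=\kappa(\theta^p)^\delta,\qquad \|F(y_m)\|\le h_m.$$

These inequalities give the new (3.2) and the first two tests in (2.4). The third test holds because $\sigma_{\min}(J(z)V)\ge\sigma/2$. □

**Theorem 3.5.** *Let Assumption 3.1 hold, let $r=\operatorname{rank}J(x^*)\ge1$, and let $p=p(m,r,v)$.*

(a) *A run of Algorithm 2.2 based at any $w\notin X^*$ sufficiently close to $x^*$ never ends. It converges to some $\xi\in X^*$, and*

$$\|x_k-\xi\|\le\|F(w)\|^{(1+p^k)/4}\qquad(k\ge0). \tag{3.6}$$

(b) *Let the initial point be arbitrary. If a subsequence of the base points and accepted points tends to $x^*$, then there is a final, infinite run, and it converges to $x^*$ with R-order at least $p$.*

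**Proof.** (a) By Lemma 3.3, Step 1 does not stop and selects the correct rank. Since $\delta\le2$, we have $\|w-\xi\|\le C\kappa^4\le\kappa^{1+\delta}$ for small $\kappa$. So (3.2) holds initially, and Lemma 3.4 gives (3.6).

(b) Suppose that there are infinitely many runs. By Step 4, the residuals of the base points tend to zero. By (2.6), the accepted points of a run lie within $C\|F(w)\|^{1/2}$ of its base point. Hence the base points accumulate at $x^*$, which contradicts (a).

So there is a final run. By (2.6), it converges to $x^*$ with R-order at least $p(m,r',v)$, where $r'$ is the number of columns of its matrix $V$. The second test in (2.4) shows that the points $z$ also tend to $x^*$. The third test then shows that $J(x^*)V$ has full column rank, so $r'\le r$. Lemma 2.1 completes the proof. □

**Corollary 3.6.** *In Theorem 3.5, if $m\le r$, then*

$$p=\tfrac12\Big(1+(m+1)v+\sqrt{(1+(m+1)v)^2-4v(1+v)}\Big).$$

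*If $m=2$ and $r=1$, then*

$$p=\tfrac12\Big(1+2v+\sqrt{(1+2v)^2+4v^2(1+v)}\Big).$$

*For $m=2$ and every $r\ge1$, we have $p>1+2v\ge\vartheta$.*

**Proof.** In the two cases, $M$ equals $\begin{pmatrix}1+v&(m-1)v\\1+v&mv\end{pmatrix}$ and $\begin{pmatrix}1+v&v\\(1+v)^2&v\end{pmatrix}$, respectively. The last claim follows from Lemma 2.1 and (1.4). □

### 3.3 Convergence rate of the original MLM algorithm

Algorithm 2.1 of [13] uses (1.2)–(1.3) with $\lambda_k=\mu_k\|F_k\|^\alpha$, where $\mu_k$ is bounded below by a positive constant. With $y=x_k+d_k$, it forms the ratio $\varrho_k$ of $\mathrm{Ared}_k=\|F_k\|^2-\|F(y+d_k')\|^2$ to

$$\mathrm{Pred}_k=\|F_k\|^2-\|F_k+J_kd_k\|^2+\|F(y)\|^2-\|F(y)+J_kd_k'\|^2.$$

When $\varrho_k$ is at least a fixed threshold below $1$, it sets $x_{k+1}=y+d_k'$ and does not increase $\mu_k$.

**Proposition 3.7.** *Let Assumption 3.1 hold and let $0<\alpha\le2v$. If that algorithm generates an infinite sequence $x_k\to x^*$, then*

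$$e(x_{k+1})=O\big(e(x_k)^{1+2\min\{\alpha,v\}}\big).$$

**Proof.** Drop the index $k$, and write $e=e(x_k)$ and $A=J_k$. Lemma 3.3(b) gives $\|H\|\le1/(2\sqrt\lambda)\le Ce^{-v}$. If $\|w-x_k\|=O(e)$, then Lemma 3.3(c) gives a vector $a=O(e(w))$ with

$$F(w)=A(w-\bar w)+O(e^ve(w))=AA^Ta+O(e^ve(w)).$$

Since $\|HA\|\le1$, the first equality shows that $HF(w)=O(e(w))$. Since $I-AH=\lambda(AA^T+\lambda I)^{-1}$, the second shows that $(I-AH)F(w)=O((\lambda+e^v)e(w))$. Taylor's formula and Lemma 3.3(b) then give

$$e(w-HF(w))\le C(\lambda+e^v)e(w).$$

Taking $w=x_k$ and then $w=y$, we obtain $\|d\|\le Ce$ and $e(y+d')\le C(\lambda+e^v)^2e$.

It remains to control the ratio. We have $\|d'\|\le2\|d\|+C\|H\|\|d\|^{1+v}\le C\|d\|$, and hence $|\mathrm{Ared}-\mathrm{Pred}|\le Ce\|d\|^{1+v}$. Powell's estimate ([25]; see [13, (2.12)]) states that

$$\mathrm{Pred}\ge\|A^TF_k\|\min\{\|d\|,\ \|A^TF_k\|/\|A\|^2\}.$$

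By Lemma 3.3(b), the right-hand side is at least $e\|d\|/C$. Thus $\varrho_k\to1$. So all late steps are accepted, $\mu_k$ is bounded, and $\lambda\le Ce^\alpha$. □

## 4 Optimality of the convergence rate

A *method of type $m$* works as follows. In iteration $k\ge1$ it evaluates $J$ at a point $z_k$, evaluates $F$ at points $y_{k,1},\dots,y_{k,m}$, and returns $x_k$. Each of these points may be any Borel function of all earlier answers and of a random seed independent of the problem. Any other fixed order of the $m+1$ evaluations, and any finite initial phase, can be put in this form by inserting dummy evaluations. Doing so only shifts $k$.

**Theorem 4.1.** *Let $m\ge2$, $1\le r\le n$, $0<v\le1$ and $p=p(m,r,v)$. There is a probability distribution on maps $F:\mathbb R^n\to\mathbb R^n$ with the following properties.*

(a) *Almost every $F$ satisfies Assumption 2.3. At each of its solutions it satisfies Assumption 3.1 with $\gamma=1$, and its Jacobian has rank $r$.*

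(b) *For every method of type $m$, with probability one there is a finite $C$ such that*

$$\operatorname{dist}(x_k,X^*)\ge\exp(-Cp^k)\qquad\text{for all }k\ge1.$$

We construct the distribution, show that finitely many evaluations leave the solution uncertain, and then prove the theorem. Constants in the lemmas below do not depend on the method or on the number of evaluations.

### 4.1 A random family of equations

For maps $g$ on $\mathbb R^r$, let

$$\|g\|_*=\sup\|g\|+\sup\|g'\|+\sup_{s\ne t}\frac{\|g'(s)-g'(t)\|}{\|s-t\|^v}.$$

Fix a smooth $\phi\ge0$, supported in $[-1,1]^r$, with $\sum_{q\in\mathbb Z^r}\phi(s-q)=1$. For $l\ge1$, $q\in\mathbb Z^r$ with $\|q\|_\infty\le2^l$, and $0\le i\le r$, define

$$\phi_{l,q,i}(s)=l^{-2}2^{-l(1+v)}\phi(2^ls-q)\,(2^ls-q)_i,$$

where the last factor means $1$ if $i=0$. We write $\iota=(l,q,i)$ and call $l$ the level.

Consider a combination of the functions of level $l$ with coefficients bounded by $1$. Their supports have bounded overlap, so its first derivative is $O(l^{-2}2^{-lv})$ and its second is $O(l^{-2}2^{l(1-v)})$. Hence its norm $\|\cdot\|_*$ is $O(l^{-2})$.

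Let $Z_\iota$ be independent standard normal vectors in $\mathbb R^r$, and put

$$G=\tau\sum_\iota Z_\iota\phi_\iota,\qquad f(s)=s+G(s),\qquad F(s,s')=(f(s),0)\quad(s'\in\mathbb R^{n-r}).$$

The expected maximum of $\|Z_\iota\|$ over level $l$ is $O(\sqrt l)$. So the series converges in $\|\cdot\|_*$ almost surely, and $\mathbb E\|G\|_*\le C\tau$. Fix $\tau\in(0,1]$ so that the event $\mathcal E=\{\|G\|_*\le1/4\}$ has positive probability. The distribution in Theorem 4.1 is the law of $F$ conditioned on $\mathcal E$. Below, $\mathbb P$ denotes the unconditioned law.

Whenever $\|G\|_*\le1/2$, the map $f$ has a unique zero $\xi$, and $\|s-\xi\|\le2\|f(s)\|$. On $\mathcal E$, we also have $\|\xi\|\le1/4$. Since $X^*=\{\xi\}\times\mathbb R^{n-r}$, Theorem 4.1(a) follows. Only the first $r$ coordinates of the method's points matter, so we now work in $\mathbb R^r$.

Consider a finite list of evaluations, and let $0<a\le b\le1/4$. Call a point $y$ with $\|y\|\le1/4$ *$(a,b)$-separated* if one of the following holds.

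- (I) We have $a=b$, and all evaluations, except possibly one Jacobian evaluation, take place at distance at least $a$ from $y$.
- (II) There is a hyperplane $\Pi$ with $\operatorname{dist}(y,\Pi)\ge a$ such that every evaluation is either a function evaluation on $\Pi$ or takes place at distance at least $b$ from $y$.

**Lemma 4.2.** *There is $c_1\in(0,1)$ with the following property. If $y$ is $(a,b)$-separated, then there is a finite combination $\psi=\sum c_\iota\phi_\iota$, with $\sum c_\iota^2=1$ and $\|\psi\|_*\le C$, such that:*

(a) *$\psi$ vanishes wherever $f$ was evaluated, and $\psi'$ vanishes wherever $f'$ was evaluated;*

(b) *$\psi(y)\ge c_1ab^v/\log^2(1/a)$;*

(c) *$\psi(y)/2\le\psi(s)\le2\psi(y)$ whenever $\|s-y\|\le c_1a$.*

**Proof.** Let $l$ be the least integer with $8\sqrt r\,2^{-l}\le b$. Then $5\le l\le C\log(1/a)$. For $R\in\{3,6\}$, put

$$\chi_R(s)=\sum_{\|q-2^ly\|_\infty\le R}\phi(2^ls-q).$$

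This function equals $1$ where $2^l\|s-y\|_\infty\le R-1$, and equals $0$ where $2^l\|s-y\|_\infty\ge R+1$. In particular, it vanishes near every $s$ with $\|s-y\|\ge b$.

In case (I), let $\omega=1$. The two closed shells $R-1\le2^l\|s-y\|_\infty\le R+1$ are disjoint, so we can choose $R$ such that its shell avoids the exceptional point. In case (II), let $R=3$ and $d=\operatorname{dist}(y,\Pi)$. Let $\omega$ be the signed distance to $\Pi$, positive at $y$, divided by $d+b$. In both cases $\omega\chi_R$ satisfies (a), and $\omega(y)\ge a/(2b)$.

Since $\omega$ is affine,

$$\omega(s)=\omega(2^{-l}q)+2^{-l}\nabla\omega\cdot(2^ls-q).$$

For the lattice points $q$ occurring in $\chi_R$, we have $|\omega(2^{-l}q)|\le1$ and $2^{-l}\|\nabla\omega\|\le1$. So $\omega\chi_R$ is a combination of at most $13^r(r+1)$ functions of level $l$, with coefficients at most $l^22^{l(1+v)}$ in absolute value. Normalizing the coefficient vector gives $\psi$, the bound on $\|\psi\|_*$, and (b). If $c_1$ is small and $\|s-y\|\le c_1a$, then $\chi_R(s)=1$ and $|\omega(s)-\omega(y)|\le\omega(y)/2$. This gives (c). □

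**Lemma 4.3.** *Let a deterministic method make a fixed finite number of evaluations, and let $\Pi'$ be a hyperplane that is a Borel function of the answers. For $h>0$,*

$$\mathbb P\big(\mathcal E,\ \xi\text{ is }(a,b)\text{-separated},\ \operatorname{dist}(\xi,\Pi')<h\big)\le\frac{Ch\log^2(1/a)}{ab^v}. \tag{4.1}$$

**Proof.** Condition on the answers. This fixes the evaluation points and $\Pi'$. Up to known terms, each answer consists of linear functionals of $(Z_\iota)$ with square-summable coefficients. Conditioning on one answer at a time shows that the conditional law is the same as if these functionals had been chosen in advance (cf. [26]).

Partition $\mathbb R^r$ into congruent cubes of diameter $c_1a$. Consider a cube $Q$ containing a separated point $y$, and take $\psi$ from Lemma 4.2. Let $\nu$ be a unit normal of $\Pi'$. By Lemma 4.2(a), the unit coefficient vector $(c_\iota\nu)$ is orthogonal to all observed functionals. So, conditionally,

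$$t=\sum_\iota c_\iota\langle Z_\iota,\nu\rangle$$

is standard normal and independent of $G^\circ=G-\tau t\psi\nu$. Fix $G^\circ$. Write $G_t=G^\circ+\tau t\psi\nu$, and let $\xi_t$ be the zero of $f_t=\mathrm{id}+G_t$. Define

$$T=\{t:\|G_t\|_*\le\tfrac14,\ \xi_t\in Q,\ \operatorname{dist}(\xi_t,\Pi')<h\},$$

$$T'=\{t:\|G_t\|_*\le\tfrac12,\ \operatorname{dist}(\xi_t,Q)\le4a\}.$$

We compare the normal measures of these sets, assuming that $T$ is nonempty.

First, $T$ is short. For $t,t'\in T$, we have

$$f_t(\xi_t)-f_t(\xi_{t'})=\beta\nu,\qquad \beta=\tau(t'-t)\psi(\xi_{t'}).$$

Since $G_t$ is $\frac14$-Lipschitz, it follows that $\|\xi_t-\xi_{t'}\|\le\frac43|\beta|$, and then that $|\langle\nu,\xi_t-\xi_{t'}\rangle|\ge\frac23|\beta|$. Thus $|\beta|\le3h$. By Lemma 4.2(c),

$$\operatorname{diam}T\le\frac{6h}{\tau\psi(y)}.$$

Second, $T'$ contains a neighborhood of $T$. Choose a constant $\rho_0\in(0,1]$ with $\rho_0\|\psi\|_*\le1/4$, and let $\rho=\min\{\rho_0,a/\psi(y)\}$. If $t\in T$ and $|t'-t|\le\rho$, then $\|G_{t'}\|_*\le1/2$ and

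$$\|\xi_{t'}-\xi_t\|\le2\|f_{t'}(\xi_t)\|\le4\rho\psi(y)\le4a.$$

So $t'\in T'$.

Let $\varphi$ be the standard normal density, and let $t_0$ minimize $|t|$ on the closure of $T$. The measure of $T$ is at most $\varphi(t_0)\operatorname{diam}T$. The measure of $T'$ is at least $\rho\varphi(t_0)$, because $\varphi(t_0+s)+\varphi(t_0-s)\ge\varphi(t_0)$ for $|s|\le1$. By Lemma 4.2(b), the ratio of the two measures is at most

$$\frac{6h}{\tau\min\{\rho_0\psi(y),a\}}\le\frac{Ch\log^2(1/a)}{ab^v}.$$

Integrate over $G^\circ$ and sum over the cubes $Q$. Each point lies within $4a$ of a bounded number of cubes, so (4.1) holds conditionally on the answers. Averaging over the answers completes the proof. □

### 4.2 Proof of Theorem 4.1

By Fubini's theorem we may fix the random seed. After inserting a dummy iteration, we may assume $\|z_1\|=1$.

Let $0<\eta\le1/4$ and $\eta_k=\eta(2p^2)^{-k}$. Starting from $a_1=b_1=\eta$, define

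$$h_{k,j}=b_k\quad(j\le0),\qquad h_{k,1}=\eta_ka_k^{1+v},\qquad h_{k,j+1}=\eta_kh_{k,j}h_{k,j-r}^v\quad(1\le j\le m),$$

and $a_{k+1}=h_{k,m}$, $b_{k+1}=h_{k,m+1}$. By induction,

$$a_k\ge b_k\ge h_{k,1}\ge\dots\ge h_{k,m+1}. \tag{4.2}$$

Indeed, (4.2) for $k$ gives $a_{k+1}\ge b_{k+1}\ge\eta_ka_{k+1}^{1+v}\ge h_{k+1,1}$.

Taking logarithms and comparing with (2.1), we see that $W_k=(\log(1/a_k),\log(1/b_k))^T$ satisfies

$$W_{k+1}=MW_k+O(k\log(1/\eta)).$$

Since $\|M^k\|\le Cp^k$ and $\sum kp^{-k}<\infty$, it follows that

$$\log(1/h_{k,j})\le Cp^k\log(1/\eta)\qquad(j\le m+1). \tag{4.3}$$

For $1\le j\le m$, choose in a Borel way a hyperplane $\Pi_{k,j}$ through the points $y_{k,i}$ with $\max\{1,j-r+1\}\le i\le j$. This is possible because there are at most $r$ of them. The hyperplane is known before $f(y_{k,j})$ is evaluated. Consider the following conditions, in lexicographic order:

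$$A_{k,j}:\quad \operatorname{dist}(\xi,\Pi_{k,j})\ge h_{k,j}\qquad(1\le j\le m),$$

$$A_{k,m+1}:\quad \min\{\|z_{k+1}-\xi\|,\|x_k-\xi\|\}\ge h_{k,m+1}.$$

On $\mathcal E$ we also have $\|z_1-\xi\|\ge b_1$. We bound the probability that $\mathcal E$ holds and a given condition is the first to fail.

For $A_{k,1}$, use the evaluations up to and including $f'(z_k)$. By the earlier conditions and (4.2), all of them except the last take place at distance at least $a_k$ from $\xi$. So $\xi$ is $(a_k,a_k)$-separated, by (I).

For $A_{k,j+1}$ with $1\le j\le m$, use the evaluations up to and including $f(y_{k,j})$. The last $\min\{j,r\}$ of them are function evaluations on $\Pi_{k,j}$. All others take place at distance at least $h_{k,j-r}$ from $\xi$. So $\xi$ is $(h_{k,j},h_{k,j-r})$-separated, by (II).

In each case the distance required by the condition is $\eta_kab^v$. Apply Lemma 4.3; for $A_{k,m+1}$, apply it to one hyperplane through $z_{k+1}$ and one through $x_k$. By (4.3), the probability of a first failure at the given condition is at most

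$$C\eta_kp^{2k}\log^2(1/\eta)=C2^{-k}\eta\log^2(1/\eta).$$

Summing over all conditions, the probability that $\mathcal E$ holds and some condition fails is at most $C\eta\log^2(1/\eta)$. If none fails, then $A_{k,m+1}$ and (4.3) give

$$\|x_k-\xi\|\ge\exp\big(-Cp^k\log(1/\eta)\big)\qquad\text{for all }k.$$

Letting $\eta\to0$ proves (b). □

**Remark 4.4.** The two bounds meet on this family, from any fixed initial point. Algorithm 2.2 never changes the last $n-r$ coordinates, and $f'$ is uniformly invertible. By Theorems 2.4 and 3.5(b), the algorithm therefore either stops at a solution or converges with R-order at least $p(m,r,v)$.

## 5 Conclusion

Under a $v$-Hölder Jacobian and a Hölderian local error bound of order $\gamma>1/(1+v)$, the optimal R-order for a fixed pattern of one Jacobian and $m\ge2$ function values per iteration is $p(m,r,v)$, where $r\ge1$ is the rank at the solution. An MLM algorithm that is given $v$ attains it, and neither memory nor randomization can improve it.

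The condition $\gamma>1/(1+v)$ is the one imposed in [13]. Lemma 3.2 fails at equality, as $F(x)=|x|^{1+v}$ shows. Problems such as the Powell singular function therefore lie outside both [13, Theorem 3.6] and our rate theorems. We have not treated methods whose pattern of evaluations varies from one iteration to the next.
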